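# The optimal rate in the data-based functional central limit theorem for Student processes

Claude

*Autonomous unpublished manuscript*

**Abstract:** Martsynyuk (2009) proved, under Lindeberg's condition, a functional central limit theorem (FCLT) for a Student process whose norming and time function are both computed from the data. We show that the Prokhorov distance in this FCLT is at most $C_pL_{n,p}^{1/(p+1)}$ for every $p>2$, where $L_{n,p}$ is the Lyapunov fraction, and that this order cannot be improved. Thus the Borovkov–Sakhanenko rate for known variances is retained when the variances are unknown and unequal. The independent random variables (r.v.'s) need not be symmetric or identically distributed. A truncated form of the bound tends to zero under Lindeberg's condition alone, and another form requires no moments. Bounds for the coverage errors of functional asymptotic confidence intervals (FACI's) follow.

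## Contents

1. Introduction and main results
   - 1.1. Review of invariance principles and their rates
   - 1.2. Main results: accuracy of the data-based FCLT and of the resulting confidence intervals
2. Proofs

References

## 1. Introduction and main results

The confidence interval for a mean that goes back to "Student" (1908) is exact for normal samples. For other populations it rests on a limit theorem, and its reliability depends on the error in that theorem.

For a single Studentized or self-normalized sum of independent r.v.'s, normal approximation is well understood. We refer to Bentkus, Bloznelis and Götze (1996) for Berry–Esseen bounds, to Cai and Fang (2026) for Wasserstein bounds, and to Li *et al.* (2026) for necessary and sufficient conditions.

The FACI's of Martsynyuk (2009) use the whole path of partial sums. As the variances are unknown, the time scale of this path has to be estimated too. Here we determine the accuracy of the Wiener approximation for the resulting process.

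### *1.1. Review of invariance principles and their rates*

*Case of a time function based on the variances*

Let $Z_1,\dots,Z_n$, $n\ge2$, be independent r.v.'s with mean zero and variances $0<\sigma_i^2<\infty$. For $0\le t\le1$ and $p>2$, put

$$s_m^2:=\sum_{i=1}^m\sigma_i^2,\qquad K_n(t):=\max\{0\le m\le n: s_m^2\le ts_n^2\},\qquad L_{n,p}:=s_n^{-p}\sum_{i=1}^nE|Z_i|^p .$$

Consider the broken line with vertices $(s_m^2/s_n^2,\ \sum_{i\le m}Z_i/s_n)$. Its Prokhorov distance from a standard Wiener process is at most $C_pL_{n,p}^{1/(p+1)}$. This is due to Borovkov (1973) for $p\le3$ and to Sakhanenko (1985) for all $p>2$, following the work of Komlós, Major and Tusnády (1976) on identically distributed r.v.'s. Versions with truncated moments are given in Sakhanenko (2006).

*Case of a data-based time function*

With $\overline Z:=n^{-1}\sum_{i=1}^nZ_i$, define

$$\widetilde K_n(t):=\max\Big\{0\le m\le n:\sum_{i=1}^m(Z_i-\overline Z)^2\le t\sum_{i=1}^n(Z_i-\overline Z)^2\Big\},$$

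$$\widetilde T_n^t=\widetilde T_n^t(Z_1,\dots,Z_n):=\frac1{D_n}\sum_{i=1}^{\widetilde K_n(t)}Z_i,\qquad D_n^2:=\frac n{n-1}\sum_{i=1}^n(Z_i-\overline Z)^2. \tag{1}$$

We set $\widetilde T_n^t:=0$ if $D_n=0$, and write $\|\cdot\|$ for the sup-norm on $[0,1]$.

**Theorem A** (Martsynyuk (2009), Theorem 1). *Under Lindeberg's condition, as $n\to\infty$: (a) $\widetilde T_n^{t_0}$ is asymptotically $N(0,t_0)$ for $t_0\in(0,1]$; (b) $\widetilde T_n$ converges weakly to a Wiener process in the sup-norm; (c) on a suitable probability space with independent standard normal $Y_i$,*

$$\sup_{0\le t\le 1}\Big|\widetilde T_n^t-s_n^{-1}\sum_{i=1}^{K_n(t)}\sigma_iY_i\Big|=o_P(1).$$

Earlier FCLT's with a sum-of-squares time function are due to Račkauskas and Suquet (2001) for identically distributed r.v.'s, and to Csörgő, Szyszkowicz and Wang (2003) for symmetric ones. These theorems give no rates, and we know of no rate for the process (1).

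Theorem A is proved by comparing $\widetilde K_n$ with $K_n$. Even for bounded identically distributed r.v.'s, these typically differ by about $\sqrt n$ indices, so that such a comparison costs about $n^{-1/4}$.

The closest quantitative results concern sums stopped by a renewal process. There Horváth (1984) obtained the normalized rate $n^{-1/4}$, up to logarithms. Bashtova and Shashkin (2020), building on Merlevède and Rio (2015), reached $n^{-1/2}\log n$. They assume identical distributions and exponential moments, and their time horizon is nonrandom. In (1) the distributions vary with $i$, and time is rescaled by a total that depends on the entire sample.

### *1.2. Main results: accuracy of the data-based FCLT and of the resulting confidence intervals*

We use the Prokhorov distance in its coupling form. Namely, $\pi_n$ is the infimum of all $\delta>0$ for which $Z_1,\dots,Z_n$ and a standard Wiener process $W$ can be defined on one probability space so that

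$$P\big(\|\widetilde T_n-W\|>\delta\big)\le\delta .$$

All our statements are for fixed $n$, and the couplings may depend on $n$. Constants $C$ are absolute, and $C_p$ depend only on $p$.

*Case of random variables with finite variances*

For $p>2$, let $\varepsilon_{n,p}$ be the unique positive root $\varepsilon$ of

$$\sum_{i=1}^nE\min\left\{\Big|\frac{Z_i}{\varepsilon s_n}\Big|^p,\ \Big|\frac{Z_i}{\varepsilon s_n}\Big|^2\right\}=\varepsilon. \tag{2}$$

The left side is at most $\varepsilon^{-p}L_{n,p}$, so $\varepsilon_{n,p}\le L_{n,p}^{1/(p+1)}$. For each $\delta>0$, it is also at most

$$\delta^{p-2}\varepsilon^{-p}+(\varepsilon s_n)^{-2}\sum_{i=1}^nEZ_i^2\mathbf 1_{\{|Z_i|>\delta s_n\}}.$$

Hence Lindeberg's condition implies $\varepsilon_{n,p}\to0$. Our main result gives a rate in each part of Theorem A.

**Theorem 1.** *Let $Z_1,\dots,Z_n$ be independent mean zero r.v.'s with finite positive variances, and let $p>2$. Then*

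(a) $\sup_x\big|P(\widetilde T_n^{t_0}\le x)-P(N(0,t_0)\le x)\big|\le C_p\,\varepsilon_{n,p}/\sqrt{t_0}$ *for* $t_0\in(0,1]$;

(b) $\pi_n\le C_p\,\varepsilon_{n,p}\le C_p\,L_{n,p}^{1/(p+1)}$;

(c) *on a suitable probability space there are independent standard normal $Y_1,\dots,Y_n$ with*

$$P\Big(\sup_{0\le t\le1}\Big|\widetilde T_n^t-s_n^{-1}\sum_{i=1}^{K_n(t)}\sigma_iY_i\Big|>C_p\,\varepsilon_{n,p}\Big)\le C_p\,\varepsilon_{n,p}.$$

For identically distributed r.v.'s with a finite $p$th moment, the rate is $n^{-(p-2)/(2p+2)}$. It is faster than $n^{-1/4}$ when $p>5$. The order in (b) is optimal for every $p$.

**Theorem 2.** *Let $p>2$. For all large $n$, there are independent identically distributed symmetric r.v.'s $Z_1,\dots,Z_n$, with a law depending on $n$, such that $L_{n,p}\to0$ and $\pi_n\ge\frac18L_{n,p}^{1/(p+1)}$.*

The core of the proof of Theorem 1 is the bounded case.

**Theorem 3.** *If the r.v.'s of Theorem 1 satisfy $|Z_i|\le bs_n$ for all $i$, where $b\le1/2$, then $\pi_n\le Cb\log^{7/2}(1/b)$.*

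Only the logarithmic factor can be improved here. Indeed, for random signs $b=n^{-1/2}$, and $\widetilde T_n$ has jumps of this order.

*Case of random variables without moment assumptions*

Since (1) is scale invariant, $s_n$ can be replaced by any suitable scale.

**Theorem 4.** *Let $Z_1,\dots,Z_n$ be independent r.v.'s, $p>2$ and $\varepsilon>0$. Suppose that, for some $\beta>0$, the r.v.'s $X_i=Z_i/\beta$ satisfy*

$$\sum_{i=1}^nE\min\{|X_i/\varepsilon|^p,1\}\le\varepsilon,\qquad \sum_{i=1}^n\big|EX_i\mathbf 1_{\{|X_i|\le\varepsilon\}}\big|\le\varepsilon,\qquad \sum_{i=1}^nEX_i^2\mathbf 1_{\{|X_i|\le\varepsilon\}}\ge\frac12. \tag{3}$$

*Then $\pi_n\le C_p\,\varepsilon$.*

For symmetric r.v.'s the middle condition holds automatically.

We turn to FACI's for a common mean $\mu$. Let $\nu$ be a probability measure on $(0,1]$, let $v^2:=\iint\min(s,t)\,\nu(ds)\nu(dt)$, and let $z_{\alpha/2}$ be the upper $\alpha/2$ standard normal quantile. Consider the interval with endpoints

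$$\frac{\int\sum_{i=1}^{\widetilde K_n(t)}Z_i\;\nu(dt)\ \mp\ z_{\alpha/2}\,v\,D_n}{\int\widetilde K_n(t)\,\nu(dt)}. \tag{4}$$

It is taken to be empty if $D_n$ or the denominator vanishes.

**Corollary 1.** *The probability that (4) covers $\mu$ differs from $1-\alpha$ by at most $C\pi_n/v$, uniformly in $\alpha$. Here $\pi_n$ refers to $Z_1-\mu,\dots,Z_n-\mu$, and can be bounded by Theorem 1, 3 or 4.*

**Example 1.** The unit mass at $t_0$ gives the FACI (21) of Martsynyuk (2009). Its coverage error is at most $C_pL_{n,p}^{1/(p+1)}/\sqrt{t_0}$.

**Example 2.** Lebesgue measure gives $v^2=1/3$ and the FACI (24) of that paper. If the $Z_i$ are uniformly bounded and $\liminf s_n^2/n>0$, its coverage error is $O(n^{-1/2}\log^{7/2}n)$.

Our optimality claims concern $\pi_n$. The coverage error of a particular interval may be smaller.

## 2. Proofs

Lemmas 1–3 couple the sums and the sums of squares jointly with a Gaussian process. This leaves a Wiener process read on a random time scale that depends on its own past and future. The main step, Lemmas 4 and 5, removes this time scale by passing to a different Wiener process. Studentization and truncation then complete the proofs.

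The vectors $(Z_i,Z_i^2)$ may have singular and irregularly varying covariance matrices, whereas the multivariate couplings of Zaitsev (2001) impose conditions on these matrices. We therefore prove the auxiliary coupling that we need, using the martingale embedding approach of Eldan, Mikulincer and Zhai (2020). Below, $|\cdot|$ is the Euclidean norm.

**Lemma 1.** *Let $v_1,\dots,v_r$ lie in the unit ball of $\mathbb R^N$, and let $\Sigma=\sum_jv_jv_j^\top$. There are $N\times N$ matrices $B_j$ such that*

$$B_j\Sigma^{1/2}+\Sigma^{1/2}B_j^\top=v_jv_j^\top,\qquad j\le r, \tag{5}$$

*and all diagonal entries of $\sum_jB_jB_j^\top$ are at most 1.*

**Proof of Lemma 1.** Let $P$ be a positive definite diagonal matrix. Put $w_j=P^{1/2}v_j$, $\Gamma=\sum_jw_jw_j^\top$, and

$$K_j=\int_0^\infty e^{-t\Gamma}w_jw_j^\top e^{-t\Gamma}dt,\qquad B_j=P^{-1/2}K_jP^{1/2}\Sigma^{1/2}.$$

The integral converges because $w_j$ is in the range of $\Gamma$. We have $K_j\Gamma+\Gamma K_j=w_jw_j^\top$, which gives (5). Since $|v_j|\le1$,

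$$\operatorname{tr}(PB_jB_j^\top)=\operatorname{tr}(K_j\Gamma K_j)=\frac12\int_0^\infty(w_j^\top e^{-t\Gamma}w_j)^2dt\le\frac12\int_0^\infty|P^{1/2}e^{-t\Gamma}w_j|^2dt .$$

Summing over $j$,

$$\operatorname{tr}\Big(P\sum_jB_jB_j^\top\Big)\le\frac12\int_0^\infty\operatorname{tr}(P\Gamma e^{-2t\Gamma})\,dt\le\frac14\operatorname{tr}P. \tag{6}$$

The solutions of (5) form an affine space, on which the diagonal entries $f_1,\dots,f_N$ of $\sum_jB_jB_j^\top$ are convex functions. If the lemma were false, the separation theorem would give a probability vector $(p_l)$ with $\sum_lp_lf_l\ge1$ on this space. This contradicts (6) for $P=\operatorname{diag}(p_l+1/N)$. □

**Lemma 2.** *Let $\xi_1,\dots,\xi_n$ be independent mean zero random vectors in the unit ball of $\mathbb R^N$. Let $\lambda\ge1$ satisfy $N+\sum_iE|\xi_i|^2\le e^\lambda$. Then $S=\sum_i\xi_i$ can be coupled with a centered Gaussian vector $G$ of the same covariance so that*

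$$P\big(\max_l|S_l-G_l|>C\lambda^{3/2}\big)\le6e^{-\lambda}.$$

**Proof of Lemma 2.** We may assume that the $\xi_i$ take finitely many values. The general case follows by conditioning on finer and finer finite partitions and taking a weak limit of the couplings.

*Step 1.* For covariance matrices $A,A'$, let $d(A,A')^2$ be the minimum of $\max_lE(g_l-g'_l)^2$ over couplings of $g\sim N(0,A)$ and $g'\sim N(0,A')$. Equivalently,

$$d(A,A')^2=\min\Big\{\max_l\,(A+A'-K-K^\top)_{ll}:\ \begin{pmatrix}A&K\\K^\top&A'\end{pmatrix}\succeq0\Big\}. \tag{7}$$

Gluing couplings shows that $d$ satisfies the triangle inequality, and (7) shows that $d^2$ is convex.

Let $u_i$ be independent finitely valued vectors in the unit ball, and let $A=\sum_iu_iu_i^\top$. We claim that

$$E\exp\{d(A,EA)^2/128\}\le2N. \tag{8}$$

Take independent copies $u_i'$ and independent random signs $\epsilon_i$, and put

$$\bar A=\tfrac12\sum_i(u_iu_i^\top+u_i'u_i'^\top),\qquad A^\pm=\bar A\pm\tfrac12\sum_i\epsilon_i(u_iu_i^\top-u_i'u_i'^\top).$$

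Then $A^+$ and $A^-$ are independent copies of $A$. Given all $u_i,u_i'$, apply Lemma 1 to the $2n$ vectors $u_i/\sqrt2$, $u_i'/\sqrt2$, obtaining matrices $B_i,B_i'$. With $H=\sum_i\epsilon_i(B_i-B_i')$,

$$A^\pm+HH^\top=(\bar A^{1/2}\pm H)(\bar A^{1/2}\pm H)^\top .$$

Let $\rho$ be the largest norm of a row of $H$. The displayed matrix is within $d$-distance $\rho$ of both $A^\pm$ and $\bar A$. Hence $d(A^+,A^-)\le4\rho$.

Each row of $H$ has the form $Y=\sum_i\epsilon_iy_i$ with $\sum_i|y_i|^2\le2$. For an independent standard normal vector $g$,

$$Ee^{|Y|^2/8}=Ee^{\langle g,Y\rangle/2}\le Ee^{\sum_i\langle g,y_i\rangle^2/8}\le\sqrt2 .$$

Thus $E\exp\{d(A^+,A^-)^2/128\}\le2N$. Jensen's inequality in $A^-$ gives (8).

*Step 2.* List the values of $\xi_i$ by nonincreasing norm, and reveal in turn whether $\xi_i$ equals the first, the second, and so on. The conditional means form a finite martingale with two-point steps. Realize each step by a one-dimensional Brownian motion along the segment joining the two points, stopped at its ends.

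This gives independent continuous martingales $M_i(r)$, $r\ge0$, in the unit ball. They are absorbed at times $\tau_i$, with $M_i(\tau_i)$ distributed as $\xi_i$, and

$$d\langle M_i\rangle_r=u_i(r)u_i(r)^\top dr,\qquad |u_i(r)|=\mathbf 1_{\{r<\tau_i\}}.$$

Since $|M_i(r)|^2-r\wedge\tau_i$ is a martingale, $f(r):=E(\tau_i-r)^+$ satisfies $f(r)\le P(\tau_i>r)=-f'(r)$ almost everywhere. Therefore

$$E(\tau_i-r)^+\le e^{-r}E|\xi_i|^2. \tag{9}$$

Put $S(r)=\sum_iM_i(r)$, $A_r=\sum_iu_i(r)u_i(r)^\top$ and $\Sigma_r=EA_r$. Let $K_r$ be a Borel choice of minimizer in (7) for $(A_r,\Sigma_r)$. With $\dagger$ denoting the pseudoinverse and $V$ an independent Brownian motion in $\mathbb R^N$, define

$$dG(r)=K_r^\top A_r^\dagger\,dS(r)+(\Sigma_r-K_r^\top A_r^\dagger K_r)^{1/2}dV(r),\qquad G(0)=0.$$

Then $d\langle G\rangle_r=\Sigma_rdr$ and $d\langle S,G\rangle_r=K_rdr$. So $G(\infty)$ is Gaussian with the covariance of $S$, and for every $l$,

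$$\langle S_l-G_l\rangle_\infty\le\int_0^\infty d(A_r,\Sigma_r)^2dr .$$

We have $d(A_r,\Sigma_r)^2\le\operatorname{tr}A_r+\operatorname{tr}\Sigma_r$. By (9), the integral over $r>2\lambda$ exceeds 1 with probability at most $2e^{-\lambda}$. By (8) and Jensen's inequality in $r$, the integral over $[0,2\lambda]$ exceeds $512\lambda^2$ with probability at most $2Ne^{-2\lambda}\le2e^{-\lambda}$. The exponential inequality for continuous martingales, applied to each of the $N$ coordinates, completes the proof. □

In Lemmas 3–6, $b>0$ is smaller than a suitable absolute constant, and $\Lambda:=\log(1/b)$. We write *w.h.p.* for "outside an event of probability at most $Cb^2$". Let $\omega(f;\delta)$ be the modulus of continuity of $f$.

Given independent Wiener processes $W,B$ and nonrandom measurable functions $a_1,a_2$ with $a_1^2+a_2^2\le1$, set

$$F(t):=\int_0^ta_1\,dW+\int_0^ta_2\,dB,\qquad \psi(t):=t+b\big(F(t)-tF(1)\big). \tag{10}$$

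By the reflection principle and a union bound, for each $\delta\in[b^2,1]$,

$$\omega(W;\delta)+\omega(F;\delta)\le C\sqrt{\delta\Lambda}\quad\text{w.h.p.} \tag{11}$$

For a sequence $x_1,\dots,x_n$, we write $S_j=\sum_{i\le j}x_i$ and $Q_j=\sum_{i\le j}x_i^2$.

**Lemma 3.** *Let $X_1,\dots,X_n$ be independent, with $EX_i=0$, $|X_i|\le b$ and $\sum_iEX_i^2=1$. Put $t_j=\sum_{i\le j}EX_i^2$. There are $a_1,a_2$ as in (10), and a coupling of $(X_i)$ with $(W,B)$, such that w.h.p.*

$$\max_j|S_j-W(t_j)|\le Cb\Lambda^3,\qquad\max_j|Q_j-t_j-bF(t_j)|\le Cb^2\Lambda^3 .$$

**Proof of Lemma 3.** On each nonempty $(t_{i-1},t_i]$ take

$$a_1=\frac{EX_i^3}{b\,EX_i^2},\qquad a_1^2+a_2^2=\frac{\operatorname{Var}X_i^2}{b^2EX_i^2}\le1 .$$

This is possible by the Cauchy–Schwarz inequality. The vector $\zeta_i=(X_i/b,\ (X_i^2-EX_i^2)/b^2)$ has norm at most $\sqrt2$. Its covariance is that of the increment $g_i$ of $(W,F)/b$ over $(t_{i-1},t_i]$.

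Split the indices into $2^q\le4b^{-2}$ consecutive blocks, some possibly empty, on each of which $\sum EX_i^2\le2b^2$. Consider the $2^{q+1}-1$ dyadic unions of blocks. Let $\xi_i$ have two coordinates for each union, equal to $\zeta_i/\sqrt{2(q+1)}$ if the union contains $i$, and to zero otherwise. Then $|\xi_i|\le1$, and Lemma 2 applies with $\lambda=3\Lambda$.

Glue the resulting coupling to $(X_i)$ and to $(W,B)$. Then w.h.p. $|\sum(\zeta_i-g_i)|\le C\Lambda^2$ over every dyadic union. An initial segment of blocks consists of at most $q+1\le C\Lambda$ such unions. Within the blocks, all partial sums of the $\zeta_i$ and of the $g_i$ are w.h.p. at most $C\Lambda$ in norm, by Bernstein's maximal inequality and (11). □

Next we show that a small local time change can be absorbed into a new Wiener process, while certain noisy observations of the old one are kept fixed. A dyadic reconstruction of a Wiener process under an *independent* time change appears in Merlevède and Rio (2015, Lemma 2.4). Keeping the observations fixed is what allows our time change to depend on the process.

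Let $h=2^{-k}\ge b^2$, and let $\mathcal I_k$ be the family of dyadic subintervals of $(0,1]$ of length at least $h$. Put

$$m_I:=h^{-1/2}a_1\mathbf 1_I,\qquad O_I:=\int m_I\,dW+\eta_I,\qquad I\in\mathcal I_k,$$

where the $\eta_I$ are independent standard normal r.v.'s, independent of $W$. For $b/\sqrt h\le\gamma\le1/2$, call an increasing piecewise linear bijection $\varphi$ of $[0,1]$ *admissible* if $|\varphi'-1|\le\gamma$ and $\varphi$ fixes the points of some partition of mesh at most $2h$.

**Lemma 4.** *Let $\vartheta$ be independent of $(W,\eta)$. Let $\varphi$ be a function of $(O,\vartheta)$ taking countably many values, all admissible. Then there is a process $W'$ such that $(W',O,\vartheta)$ has the law of $(W,O,\vartheta)$, and*

$$\|W'-W\circ\varphi\|\le C\gamma\sqrt h\,\Lambda^{3/2}\quad\text{w.h.p.}$$

**Proof of Lemma 4.** In Steps 1 and 2, $\varphi$ is nonrandom. Write $e_t=\mathbf 1_{[0,t]}$.

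*Step 1: an orthogonal operator close to the time change.* Let $J$ be a cell of the partition. On $L^2(J)$ define

$$\Gamma f=f\circ\varphi^{-1},\qquad U_0f=(f\circ\varphi^{-1})\sqrt{(\varphi^{-1})'} .$$

The operator $U_0$ is orthogonal, and $\Gamma f=U_0(f\sqrt{\varphi'})$. Thus $\|U_0-\Gamma\|_{\rm op}\le\gamma$. Since $\Gamma\mathbf 1_J=\mathbf 1_J$, there is a plane rotation within operator distance $\gamma$ of the identity that takes $U_0\mathbf 1_J$ to $\mathbf 1_J$. Compose $U_0$ with it, and take the direct sum over the cells.

We obtain an orthogonal operator $U$ on $L^2[0,1]$ that fixes every $\mathbf 1_J$. As $\Gamma e_t=e_{\varphi(t)}$, the function $Ue_t-e_{\varphi(t)}$ is supported in the cell containing $t$. Consequently,

$$|\varphi(t)-t|\le2\gamma h,\qquad\|Ue_t-e_{\varphi(t)}\|_2\le2\gamma\sqrt{2h},\qquad\|Ue_t-e_t\|_1\le6\gamma h. \tag{12}$$

*Step 2: restoring the observations.* Define operators from $\mathbb R^{\mathcal I_k}$ to $L^2[0,1]$ by

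$$Mc=\sum_Ic_Im_I,\qquad M'=UM,\qquad D=M'-M.$$

Since $\|M'z\|_2=\|Mz\|_2$,

$$\langle z,M'^*Dz\rangle=\tfrac12\|Dz\|_2^2. \tag{13}$$

In particular, $2+M'^*D$ is invertible. On $\mathcal H=L^2[0,1]\oplus\mathbb R^{\mathcal I_k}$ define a Cayley-type transform

$$\Theta(f,c):=(f+Dz,\ 2z-c),\qquad\text{where}\quad(2+M'^*D)z=2c-D^*f. \tag{14}$$

By (13),

$$\|\Theta(f,c)\|_{\mathcal H}^2-\|(f,c)\|_{\mathcal H}^2=2\big\langle z,\ (2+M'^*D)z-2c+D^*f\big\rangle=0 .$$

So $\Theta$ is an isometry. It differs from the identity by an operator of finite rank, and hence is orthogonal. Moreover, (14) gives $M'^*(f+Dz)+2z-c=M^*f+c$. Taking adjoints, we get

$$\Theta^*(M'c,c)=(Mc,c)\quad\text{for all }c. \tag{15}$$

Let $\mathcal G(f,c)=\int f\,dW+\langle c,\eta\rangle$. This is an isonormal Gaussian process on $\mathcal H$, and $\langle c,O\rangle=\mathcal G(Mc,c)$. Let $W^\varphi$ be the continuous version of

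$$W^\varphi(t):=\mathcal G\big(\Theta^*(Ue_t,0)\big).$$

It is a Wiener process. By (15), the covariance of $W^\varphi(t)$ and $\langle c,O\rangle$ is $\langle Ue_t,M'c\rangle=\langle e_t,Mc\rangle$. Therefore

$$(W^\varphi,O)\stackrel{\mathcal D}=(W,O). \tag{16}$$

In (14), $z$ is the average of the second components of $(f,c)$ and $\Theta(f,c)$. Hence $|z|\le\|(f,c)\|_{\mathcal H}$. For $x\in L^2[0,1]$ we have $\langle(\Theta^*-1)(x,0),(f,c)\rangle=\langle D^*x,z\rangle$, and so

$$\|(\Theta^*-1)(x,0)\|_{\mathcal H}\le|D^*x|.$$

For $x=Ue_t$ we have $D^*x=M^*(e_t-Ue_t)$. Also $|M^*g|^2\le(k+1)h^{-1}\|g\|_1^2$ for any $g$, because $\mathcal I_k$ consists of $k+1$ partitions. With (12) and $k+1\le C\Lambda$, this yields

$$\operatorname{Var}\big(W^\varphi(t)-W(\varphi(t))\big)\le C\gamma^2h\Lambda. \tag{17}$$

*Step 3: random $\varphi$.* Put $W'=W^{\phi}$ on the event $\{\varphi=\phi\}$, for each possible value $\phi$. These events are determined by $(O,\vartheta)$, so (16) gives the asserted equality of laws.

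Let $\hat c=(1+M^*M)^{-1}O$. Then $E(W(t)\mid O)=\langle e_t,M\hat c\rangle$, and by (16) the same formula holds for each $W^\phi$. The covariance matrix of $\hat c$ is $(1+M^*M)^{-1}$, so $\max_I|\hat c_I|\le C\sqrt\Lambda$ w.h.p.

Given $(O,\vartheta)$, the difference $W'(t)-W(\varphi(t))$ is normal, with variance bounded as in (17). Its conditional mean is at most, in absolute value,

$$|\langle e_t-e_{\varphi(t)},M\hat c\rangle|\le2\gamma h\,(k+1)h^{-1/2}\max_I|\hat c_I|\le C\gamma\sqrt h\,\Lambda^{3/2}\quad\text{w.h.p.}$$

A union bound proves the required estimate at the points $j/\lceil b^{-2}\rceil$. Since $\varphi'\le2$ and $b\le\gamma\sqrt h$, (11) for $W$ and $W'$ extends it to $[0,1]$. □

**Lemma 5.** *In the setting of (10), there is a Wiener process $W^\circ$ on an extension of the probability space such that, outside an event of probability $Cb$,*

$$|W^\circ(s)-W(t)|\le Cb\Lambda^{7/2}\quad\text{for all }s,t\in[0,1]\text{ with }|s-\psi(t)|\le b^2\Lambda^4 .$$

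**Proof of Lemma 5.** Let $h=2^{-k}\ge b^2\Lambda^4$. Call $(W,B,R)$ a *system of level $k$* if $W,B$ are independent Wiener processes and

$$R_I=\int_IdF+\sqrt h\,\eta_I,\qquad I\in\mathcal I_k .$$

Here $F$ is built from this pair $(W,B)$ by (10), and the $\eta_I$ are independent standard normal r.v.'s, independent of $(W,B)$.

If $t$ is a multiple of $h$, its binary expansion splits $(0,t]$ into at most $k+1$ members of $\mathcal I_k$. Let $r(t)$ be the sum of the rounded values $b\lfloor R_I/b\rfloor$ over them. Put

$$\psi_k(t)=t+b\big(r(t)-t\,r(1)\big)$$

at these points, and interpolate linearly. Then $\psi_k$ is a countably valued function of $R$, it fixes 0 and 1, and $\psi_0$ is the identity.

W.h.p., $|r(t)-F(t)|\le C\sqrt{(k+1)h\Lambda}+(k+1)b$ at all multiples of $h$. By (11),

$$\|\psi_k-\psi\|\le Cb\Lambda\sqrt h\quad\text{w.h.p.}, \tag{18}$$

where $\psi$ is built from the same pair $(W,B)$.

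Choose $m$ with $b^2\Lambda^4\le2^{-m}<2b^2\Lambda^4$. Starting from the given pair, form a system $(W_m,B,R^m)$ of level $m$ with $W_m=W$. We now descend one level at a time.

Given a system $(W_k,B,R^k)$ of level $k\ge1$, take new independent standard normal r.v.'s $\eta_I'$ and put

$$R_I^{k-1}=R_I^k+\sqrt h\,\eta_I',\qquad I\in\mathcal I_{k-1}.$$

Then $(W_k,B,R^{k-1})$ is a system of level $k-1$. Let $\psi_*$ be the broken line that agrees with $\psi_k$ at the even multiples of $h$, and with $\psi_{k-1}$ at the odd ones.

Apply (18) at both levels, and (11), with the pair $(W_k,B)$. It follows that w.h.p. all slopes of $\psi_k,\psi_*,\psi_{k-1}$ are within $\gamma/4$ of 1, where

$$\gamma=Cb\Lambda/\sqrt h\le C/\Lambda\le1/2 .$$

When the slopes satisfy this bound, set

$$\varphi_1=\psi_k^{-1}\circ\psi_*,\qquad\varphi_2=\psi_*^{-1}\circ\psi_{k-1}.$$

Otherwise let both maps be the identity. The first map fixes the even multiples of $h$. The second fixes the odd multiples, as well as 0 and 1. Both are therefore admissible.

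Put $O_I=h^{-1/2}(R_I^k-\int_Ia_2\,dB)$ and $\vartheta=(B,\eta')$. Then $R^k,R^{k-1},\varphi_1,\varphi_2$ are all functions of $(O,\vartheta)$. Apply Lemma 4 to $W_k$ and $\varphi_1$. It preserves the joint law with $(O,\vartheta)$, so we may apply it again, to the resulting process and $\varphi_2$.

We obtain $W_{k-1}$ such that $(W_{k-1},B,R^{k-1})$ is a system of level $k-1$. W.h.p. we have $\varphi_1\circ\varphi_2=\psi_k^{-1}\circ\psi_{k-1}$ and

$$\|W_{k-1}\circ\psi_{k-1}^{-1}-W_k\circ\psi_k^{-1}\|\le C\gamma\sqrt h\,\Lambda^{3/2}\le Cb\Lambda^{5/2}.$$

Sum over the $m\le C\Lambda$ levels and put $W^\circ=W_0$. Outside an event of probability $C\Lambda b^2\le Cb$, the map $\psi_m$ is a bijection of $[0,1]$ and

$$\|W^\circ\circ\psi_m-W\|\le Cb\Lambda^{7/2}.$$

Finally, $\|\psi_m-\psi\|\le Cb^2\Lambda^3$ w.h.p. for the original $\psi$, by (18). An application of (11) to $W^\circ$ completes the proof. □

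For $x\in\mathbb R^n$ with $Q_n>0$, put $q_j=Q_j/Q_n$ and $q_{n+1}=1$. For $w\in C[0,1]$, define

$$\Delta(x,w):=\max_{0\le j\le n}\ \sup_{q_j\le s\le q_{j+1}}|S_j-w(s)| .$$

**Lemma 6.** *The sequence $X=(X_i)$ of Lemma 3 can be coupled with a Wiener process $W^\circ$ so that, outside an event of probability $Cb$,*

$$|Q_n-1|\le Cb\sqrt\Lambda,\qquad\Delta(X,W^\circ)\le Cb\Lambda^{7/2}.$$

**Proof of Lemma 6.** Use the coupling of Lemma 3. W.h.p. $\|F\|\le C\sqrt\Lambda$. This gives the bound on $Q_n$ and, on dividing $Q_j$ by $Q_n$,

$$\max_j|q_j-\psi(t_j)|\le Cb^2\Lambda^3 .$$

Also $q_{j+1}-q_j\le2b^2$. As $b$ is small, $|s-\psi(t_j)|\le b^2\Lambda^4$ for all $s\in[q_j,q_{j+1}]$. Now combine Lemma 5 with the bound on $|S_j-W(t_j)|$. □

**Lemma 7.** *Let $H=\|w\|+\Delta(x,w)$ and $\kappa=|Q_n-1|+(1+H^2)/n$. If $\kappa$ is smaller than a suitable absolute constant, then*

$$\|\widetilde T_n(x)-w\|\le\Delta(x,w)+CH\kappa+\omega(w;CH^2/n).$$

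**Proof of Lemma 7.** We have $\max_j|S_j|\le H$, and

$$P_j:=\sum_{i\le j}(x_i-\bar x)^2=Q_j-\frac{2S_jS_n}n+\frac{jS_n^2}{n^2}.$$

Hence $|P_j-Q_j|\le3H^2/n$. It follows that $|P_j/P_n-q_j|\le CH^2/n$ and $|D_n^{-1}-1|\le C\kappa$. If $\widetilde K_n(t)=j$, then $t$ is within $CH^2/n$ of $[q_j,q_{j+1}]$, and $\widetilde T_n^t(x)=S_j/D_n$. The bound follows. □

**Proof of Theorem 3.** As $\pi_n\le1$, we may assume that $b$ is small. Apply Lemma 6 to $X_i=Z_i/s_n$, and note that $1/n\le b^2$. By (11), outside an event of probability $Cb$, the quantities in Lemma 7 satisfy

$$H\le C\sqrt\Lambda,\qquad\kappa\le Cb\sqrt\Lambda,\qquad\omega(W^\circ;CH^2/n)\le Cb\Lambda .$$

Hence $\|\widetilde T_n-W^\circ\|\le Cb\Lambda^{7/2}$ outside such an event. □

**Proof of Theorem 4.** We condition on the large observations, a familiar device for Student statistics (cf. Hall and Wang (2004)). We then replace a large observation by small ones with almost the same sum of squares, which avoids a logarithmic loss.

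We may assume that $\varepsilon$ is smaller than a constant depending on $p$. Let $b=\varepsilon^{1+1/(2p)}$ and $\Lambda=\log(1/b)$. By (3),

$$\sum_iP(|X_i|>\varepsilon)\le\varepsilon,\qquad\sum_iP(|X_i|>b)\le\varepsilon^{1/2}.$$

So, outside an event of probability $2\varepsilon$, no $|X_i|$ exceeds $\varepsilon$ and at most one exceeds $b$. Condition on the index $j$ and the value $y$ of this observation, or on its absence. In the latter case put $y=0$ and ignore the restrictions $i\ne j$ below.

The remaining $X_i$ are conditionally independent, each with its law given $|X_i|\le b$. By (3), their conditional means $\mu_i$ and variances $\bar\sigma_i^2$ satisfy

$$\sum_{i\ne j}|\mu_i|\le2(\varepsilon+\varepsilon^{3/2})\le4\varepsilon,\qquad\sum_{i\ne j}\bar\sigma_i^2\ge\tfrac12-\varepsilon^{5/2}-b^2-4b\varepsilon\ge\tfrac14 .$$

In particular, $1/n\le4b^2$.

Form a sequence $X^*$ as follows. Replace $X_i$ by $X_i-\mu_i$ for $i\ne j$. In place of $X_j$, insert $r=\lceil y^2/b^2\rceil$ independent symmetric r.v.'s with values $\pm b$. Let $\varrho$ be the largest absolute partial sum of the inserted terms. Since $rb^2\le2y^2$, the inequalities of Doob and Khintchine give, conditionally,

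$$P(\varrho>\varepsilon)\le C_p|y/\varepsilon|^p. \tag{19}$$

The total variance $s^2$ of $X^*$ is at least $1/4$. Thus Lemma 6 applies to $X^*/s$, with $4b$ in place of $b$, and provides a Wiener process $W^\circ$.

At corresponding indices, the sums of squares of $X$ and $X^*$ differ by at most $3b\sum_{i\ne j}|\mu_i|+b^2\le13b\varepsilon$. On the good event of Lemma 6, the corresponding ratios $q_i$ therefore differ by at most $Cb\varepsilon$. The partial sums differ by at most $4\varepsilon+|y|+\varrho$. This last bound also holds between the $(j-1)$th partial sum of $X$ and any partial sum of $X^*$ ending inside the inserted block. Consequently,

$$\Delta(X/s,W^\circ)\le\Delta(X^*/s,W^\circ)+C(\varepsilon+\varrho)+\omega(W^\circ;Cb\varepsilon).$$

Both $b\Lambda^{7/2}$ and $\sqrt{b\varepsilon\Lambda}$ are at most $\varepsilon$ when $\varepsilon$ is small. By Lemma 6, (11) and (19), the right side is at most $C\varepsilon$ outside an event of conditional probability $Cb+C_p|y/\varepsilon|^p$. Outside such an event, Lemma 7 applies to $X/s$ with $H\le C\sqrt\Lambda$ and $\kappa\le Cb\sqrt\Lambda$. By scale invariance, it gives $\|\widetilde T_n-W^\circ\|\le C\varepsilon$.

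The law of $X^*$ depends only on $(j,r)$. These pairs are finite in number, so the conditional couplings combine measurably. On the discarded event of probability $2\varepsilon$, take $W^\circ$ independent of the data. The resulting process is a Wiener process, and by (3),

$$P\big(\|\widetilde T_n-W^\circ\|>C\varepsilon\big)\le2\varepsilon+Cb+C_p\sum_iE|X_i/\varepsilon|^p\mathbf 1_{\{|X_i|\le\varepsilon\}}\le C_p\,\varepsilon .\qquad\square$$

**Proof of Theorem 1.** Put $\varepsilon=\varepsilon_{n,p}$ and $X_i=Z_i/s_n$. We may assume that $\varepsilon\le1/2$. The first condition in (3) follows from (2). Also $\sum_iEX_i^2\mathbf 1_{\{|X_i|>\varepsilon\}}\le\varepsilon^3$. Since $EX_i=0$, the second sum in (3) is at most $\varepsilon^2$, and the third is at least $1-\varepsilon^3$. Theorem 4 gives (b).

Part (a) follows from (b), because the density of $N(0,t_0)$ is bounded by $t_0^{-1/2}$.

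For (c), take a coupling with $W$ provided by (b). Put $t_i=s_i^2/s_n^2$ and $Y_i=s_n(W(t_i)-W(t_{i-1}))/\sigma_i$. The approximating process in (c) is then $W(t_{K_n(t)})$, and

$$P\Big(\sup_t|W(t_{K_n(t)})-W(t)|>\varepsilon\Big)\le C_p\sum_i\min\{1,(EX_i^2/\varepsilon^2)^{p/2}\}.$$

Split $EX_i^2$ according to whether $|X_i|\le\varepsilon$. Use Jensen's inequality for the first part, and $\min(1,x^{p/2})\le x$ for the second. The right side is then at most $C_p$ times the left side of (2), that is, $C_p\varepsilon$. □

**Proof of Theorem 2.** Let $\varepsilon=n^{-(p-2)/(2p+2)}$, so that $\varepsilon\sqrt n>1$. Let $Z_i$ be symmetric, with $|Z_i|=\varepsilon\sqrt n$ with probability $\varepsilon/n$, and $|Z_i|=1$ otherwise. Then $1\le EZ_i^2\le2$, and

$$L_{n,p}\le n^{1-p/2}+\varepsilon^{p+1}=2\varepsilon^{p+1}.$$

Consider the event that exactly one $|Z_i|$ exceeds 1 and that $|\overline Z|<1$. For large $n$, its probability is at least $\varepsilon(1-\varepsilon)-2/n\ge\varepsilon/4$.

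On this event no $Z_i$ equals $\overline Z$, and $D_n^2\le4n$. Hence $\widetilde T_n$ has a jump of size at least $\varepsilon/2$, and is at distance at least $\varepsilon/4$ from every continuous function. Thus $\pi_n\ge\varepsilon/4\ge L_{n,p}^{1/(p+1)}/8$. □

**Proof of Corollary 1.** Let $A=\int\widetilde T_n^t(Z_1-\mu,\dots,Z_n-\mu)\,\nu(dt)$. Integration against $\nu$ is 1-Lipschitz in the sup-norm, and $\int W\,d\nu\sim N(0,v^2)$ with $v\le1$. Hence the Kolmogorov distance between $A$ and $N(0,v^2)$ is at most $2\pi_n/v$.

Both $\widetilde K_n$ and $D_n$ are translation invariant. So, when (4) is nonempty, it covers $\mu$ exactly if $|A|\le z_{\alpha/2}v$. When it is empty we have $A=0$, and $P(A=0)\le4\pi_n/v$. □
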